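# The Decision Rules of Three-Stage Stochastic Linear Programs with Uniform Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a three-stage stochastic linear program in which only the right-hand sides are random, and these are independent and uniformly distributed. If the second stage has optimal solutions, the one of least norm is a Lipschitz semialgebraic function of the observation. The main result is that there is no other restriction: every Lipschitz semialgebraic map on a polytope is a fixed linear image of the unique optimal second-stage rule of such a program with real data. If the last right-hand side may have any integrable distribution independent of the earlier one, the class obtained is exactly the Lipschitz maps. An example shows that the semialgebraic description fails for four stages.

---

This paper determines which functions occur as optimal decision rules of three-stage programs with independent uniform right-hand sides. Walkup and Wets [15] proved that two-stage programs have continuous piecewise linear optimal rules. They refuted the corresponding multistage assertion of Charnes and Kirby with a three-stage inventory problem, with uniform and triangular distributions, whose rule contains a square root. This left open what should take the place of piecewise linearity. The survey of Garstka and Wets [8] gives further examples of the difficulty of prescribing a functional form.

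For two stages the description is complete, since every continuous piecewise linear map is a linear image of the solution of a parametric linear program [9]. Converses are also known for general convex programs [1] and for concave growth models [3]. There the objective can be manufactured from the target map. Here it is fixed by finitely many numbers and is a convex piecewise polynomial of a special kind. The target may nevertheless be as singular as $\xi_1^3/(\xi_1^2+\xi_2^2)$, or as the distance to an arbitrary real algebraic set.

Consider the program

$$
\begin{aligned}
&\min_x\; cx+E_\xi\Big\{\min_y\; qy+E_\zeta\{\min_z\; rz\}\Big\}\\
&Ax=b,\qquad Tx+Wy=\xi,\qquad Uy+Vz=\zeta,\qquad x,y,z\ge0 .
\end{aligned}\tag{1}
$$

The matrices and costs are fixed and real, $\zeta$ is integrable and independent of $\xi$, and the third stage is never unbounded below. Fix $x$. The *second-stage problem* is to choose $y$, given $\xi$, so as to minimize $qy$ plus the expected third-stage cost. It is *feasible* if some $y$ has finite cost.

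Call $\zeta$ *uniform* if its components are independent and each is either constant or uniform on $[0,1]$. Call it *piecewise polynomial* if its nonconstant components have a joint density that is polynomial on each of finitely many polytopes and zero elsewhere. This includes the uniform case and the example of [15]. A map is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities.

**THEOREM.**

*(a) Suppose the second-stage problem has an optimal solution of finite cost for some $\xi$. Then it has one for every $\xi$ in the polyhedron where it is feasible, and the optimal solution of least Euclidean norm is a Lipschitz function of $\xi$. If $\zeta$ is piecewise polynomial, this function is also semialgebraic.*

*(b) Let $D\subset\mathbb R^d$ be a polytope with interior points, and let $f:D\to\mathbb R^p$ be Lipschitz and semialgebraic. There are a matrix $C$ and a program (1), with $\zeta$ uniform and the third stage always feasible, having the following property. The second-stage right-hand side consists of $\xi\in D$ and some constants, the second-stage problem has exactly one optimal solution $y(\xi)$ for each $\xi\in D$, and $Cy(\xi)=f(\xi)$.*

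*(c) If $f$ is only assumed Lipschitz, the conclusion of (b) holds with a suitable bounded $\zeta$ in place of a uniform one.*

Part (b) is the main result. If $f\ge0$, its components can be made components of $y$. For instance, every closed semialgebraic subset of $D$ is exactly the set of observations at which some optimal activity of some such program is idle. The proof uses compactness and gives no bound on the size of the program.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ on the set under discussion, and $a\approx b$ if $a\lesssim b\lesssim a$.

*Proof of (a).* By duality there are finitely many vectors $\pi_i,\sigma_j$ such that the third stage is feasible exactly when $\sigma_j(\zeta-Uy)\le0$ for all $j$, and then has value $\max_i\pi_i(\zeta-Uy)$. Almost sure feasibility means $\sigma_jUy\ge\operatorname{ess\,sup}\sigma_j\zeta$. With $w=(\xi,y)$, the second-stage problem therefore has the form

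$$
\text{minimize } Q(w)=E\max_i\big(a_iw+b_i(\zeta)\big)\ \text{ over the points } w\in\Omega \text{ with first block } \xi, \tag{2}
$$

where $\Omega$ is a polyhedron and the $b_i$ are affine.

We use the sign-conformal decomposition of [4]; for proximity results on finite scenario trees see [5]. Let $w,w'\in\Omega$ have first blocks $\xi,\xi'$. Consider the following linear functionals: the coordinates, the constraint normals of $\Omega$, and the differences $a_i-a_j$. The vectors on which each functional is zero or has the sign it has on $w'-w$ form a pointed polyhedral cone, and only finitely many such cones occur.

Write $w'-w$ as a sum of vectors on extreme rays of this cone. Let $z_1$ be the sum of those with first block zero, and $z_2$ the sum of the rest. First blocks do not cancel, so $\|z_2\|\le L\|\xi'-\xi\|$ for a fixed $L$. Also $w+z_1$ and $w+z_2$ lie in $\Omega$, and

$$
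Q(w+z_1)+Q(w+z_2)\le Q(w)+Q(w'). \tag{3}
$$

To see (3), fix $\zeta$, and let $i$ and $j$ attain the maximum at $w+z_1$ and $w+z_2$. If $(a_i-a_j)z_1$ and $(a_i-a_j)z_2$ are both nonpositive, use the index $i$ at $w$ and $j$ at $w'$. Otherwise both are nonnegative, and we use $j$ at $w$ and $i$ at $w'$. Since $z_1\cdot z_2\ge0$, inequality (3) also holds for $\|\cdot\|^2$.

If $w$ is optimal, (3) shows that $w+z_2$ is at least as good as $w'$. So the problem for $\xi'$ can be confined to a compact set and has a solution. If $w$ and $w'$ are both optimal of least norm, the two inequalities force $z_1=0$. This is the Lipschitz bound.

Finally, integrating one variable at a time shows that the integral of a polynomial over a polytope, whose right-hand sides depend affinely on parameters, is piecewise polynomial in those parameters. So $Q$ is semialgebraic when $\zeta$ is piecewise polynomial. By the Tarski–Seidenberg theorem, so is the rule. ∎

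Conversely, any problem (2) with $\Omega$ a polytope can be put in the form (1). Translate the variables, and add slacks and a variable fixed at 1. Let the third stage copy its right-hand side by equations $\zeta'=\zeta$ and minimize $\eta$ subject to $\eta\ge a_iw+b_i(\zeta')$. From now on we work with (2) and reuse the letters of (1) freely.

*Proof of (c).* Let $L$ be a Lipschitz constant of $f$ for the maximum norms, let $a$ be uniform on $D$, and put $\zeta=(a,f(a))$. For $y$ in a box containing $f(D)$ take
$$Q(\xi,y)=E\max\big(\|y-f(a)\|_\infty,\ L\|\xi-a\|_\infty\big).$$
If $y=f(\xi)$, the second entry always attains the maximum. Otherwise the first is strictly larger for $a$ near $\xi$. ∎

The proof of (b) has two parts. Lemmas 1–8 show that certain operations can be performed on optimal rules. The difficulty there is that adding a new variable generally moves the optimal values of the old ones. The second part shows that these operations generate all Lipschitz semialgebraic functions.

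For a polytope $\Omega$, let $\mathcal C$ be the set of functions on $\Omega$ of the form $\int_{[0,1]^\nu}\varphi(w,\zeta)\,d\zeta$, where $\nu$ is arbitrary and $\varphi$ is *polyhedral*, that is, a maximum of finitely many affine functions. This is a convex cone containing the affine functions, and it is preserved by affine substitutions. Say that $Q\in\mathcal C$ *absorbs* $F$ if $CQ\pm F\in\mathcal C$ for some $C>0$. The functions absorbed by $Q$ form a vector space, and absorption is transitive.

**LEMMA 1.** *(i) Let $\varphi$ be polyhedral, $\Delta$ a polytope, and $\rho$ a nonnegative combination of products of affine functions that are nonnegative on $\Delta$. Then $\int_\Delta\varphi(w,v)\rho(v)\,dv\in\mathcal C$.*

*(ii) Let $x$ be affine with $0\le x\le L$ on $\Omega$, and let $k\ge2$ be an integer. Then $x^k\in\mathcal C$. It absorbs $g(x)$ whenever $g\in C^1[0,L]$ is piecewise polynomial and $|g''(b)|\lesssim b^{k-2}$.*

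*Proof.* (i) A product $\prod u_l(v)$ is the volume of the box $0\le\lambda_l\le u_l(v)$, so by adding variables we may take $\rho=1$. After triangulation and an affine change of variables, $\Delta$ is the simplex $1\ge v_1\ge\dots\ge v_\nu\ge0$. Its uniform distribution is that of $v_j=\sigma_j(\zeta)-\sigma_{j-1}(\zeta)$, where the polyhedral function $\sigma_j$ is the sum of the $j$ largest coordinates of $\zeta$. For large $M$ the function $\varphi(w,v(\zeta))+M\sum\sigma_j(\zeta)$ is polyhedral, and the added term changes the integral by a constant.

(ii) Up to an affine function, $g(x)=\int_0^L(x-b)_+g''(b)\,db$. So it suffices that, for large $C$, the densities $Cb^{k-2}\pm g''$ be of the type in (i) on each piece $[c,c']$. Any polynomial plus a large constant is a positive combination of products of $b-c$ and $c'-b$, by its Bernstein expansion. If $c=0$, first factor out $b^{k-2}$. If $c>0$, use that $b^{k-2}-c^{k-2}$ has nonnegative coefficients in $b-c$. ∎

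**LEMMA 2.** *Let $s,x_1,\dots,x_m$ be affine on $\Omega$, where $m\ge1$, and let $u_1,\dots,u_r$ be affine on $\mathbb R^m$. Suppose $0\le s\lesssim x_i$ and $s\lesssim u_l(x)$ on $\Omega$ for all $i,l$. For every integer $q\ge m+2$ there are $c,C>0$ with*
$$
s^q\prod_l u_l(x)-c\,s^{q+r}+C\sum_i x_i^{\kappa}\in\mathcal C, \tag{4}
$$
*where $\kappa=q-m+1$. If $x_1\approx\dots\approx x_m$ and the $u_l$ are linear, one may take $\kappa=q+r$.*

*Proof.* Choose $\delta>0$ with $x_i\ge2\delta s$ and $u_l(x)\ge2\delta s$ on $\Omega$. For a large $L$, let $\Delta$ consist of the points $(a,b)\in\mathbb R\times\mathbb R^m$ with
$$a\ge0,\qquad \delta a\le b_i\le L,\qquad \delta a\le u_l(b).$$
In the second case of the lemma require also $b_i\le Lb_j$. For a polynomial $\rho$ and $\lambda>0$,

$$
\int_\Delta\max(s-a,\lambda\|x-b\|_1)\,\rho=\lambda\sum_i g_i(x_i)+\int_\Delta(s-a-\lambda\|x-b\|_1)_+\,\rho, \tag{5}
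$$

where $g_i(x_i)=\int_\Delta|x_i-b_i|\rho$. For large $\lambda$, the set $\{a\ge0,\ a+\lambda\|x-b\|_1\le s\}$ lies in $\Delta$ at every point of $\Omega$. The last integral is then $\lambda^{-m}S_\lambda\rho$, where
$$S_\lambda\rho(s,x)=\int_{a\ge0}(s-a-\|v\|_1)_+\,\rho(a,x+v/\lambda)\,da\,dv .$$

Put $j=q-m-2$. As $I$ ranges over the subsets of $\{1,\dots,r\}$, let $V$ be the span of the polynomials $a^{j+|I|}\prod_{l\notin I}u_l(b)$. Let $V'$ be the span of the $s^{q+|I|}\prod_{l\notin I}u_l(x)$, with $s,x$ treated as independent variables. Expanding the products shows that $S_\lambda$ maps $V$ into $V'$. As $\lambda\to\infty$, it tends to the isomorphism $a^iR(b)\mapsto c_is^{i+m+2}R(x)$, where $c_i>0$.

The polynomials $a^{j+|I|}\prod_{l\notin I}(u_l(b)-\delta a)$ also span $V$, and $a^j\prod u_l(b)$ is a combination of all of them with positive coefficients. It is therefore interior to the cone they generate. Hence for large $\lambda$ and small $c$, the solution $\rho\in V$ of
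$$S_\lambda\rho=s^q\prod u_l(x)-cs^{q+r}$$
lies in that cone. By Lemma 1(i), the left side of (5) is then in $\mathcal C$.

It remains to remove the $g_i$. The function $g_i''/2$ is the marginal density of $b_i$, which is piecewise polynomial. Since $\rho\lesssim a^j$ and $a\lesssim b_i$, it is $O(b_i^{j+1})$. In the second case all coordinates are $O(b_i)$ and $\rho$ is homogeneous of degree $j+r$, so it is $O(b_i^{j+r+m})$. In either case $x_i^\kappa$ absorbs $g_i(x_i)$, by Lemma 1(ii). ∎

**LEMMA 3.** *If $x_1\approx\dots\approx x_m$ are nonnegative affine functions and $N\ge m(m+2)$, then $\sum x_i^N$ absorbs every homogeneous polynomial of degree $N$ in the $x_i$.*

*Proof.* After renumbering, a monomial of degree $N$ is $x_1^qx_{i_1}\cdots x_{i_r}$ with $q\ge m+2$. Apply the second case of Lemma 2 with $s=x_1$, taking for each $u_l$ either $x_{i_l}$ or $Lx_1-x_{i_l}$, with $L$ large. Each of the $2^r$ products lies in $\mathcal C$ after a multiple of $\sum x_i^N$ is added. Their sum is $L^rx_1^N$, so the same is true of the negative of each. ∎

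Given $Q\in\mathcal C$, call a nonnegative affine function $x$ on $\Omega$ a *firm form of order* $k\ge2$ if $Q$ absorbs $x^k$. By Lemma 1(ii) it is then firm of every higher order. A *model* is a pair $(\Omega,Q)$ in which $\Omega\subset\mathbb R^d\times\mathbb R^n$ is a polytope projecting onto $D$, $Q\in\mathcal C$, and the firm forms span all affine functions. In a model $Q$ is strictly convex, so (2) has a unique solution $w(\xi)$.

If $x$ is a firm form of a model, we call $x(w(\xi))$ a *firm function*, and usually denote it by the same letter. Firm functions are Lipschitz and semialgebraic, by (a). Taking $\Omega=D$ and $Q=\sum(L+\xi_i)^2$ with $L$ large shows that the positive constants and the $L+\xi_i$ are firm.

Two devices will be used without comment. Models can be joined along their common block $\xi$, with their objectives added, so finitely many firm functions always come from one model. Also, a linear inequality satisfied by $w(\xi)$ for all $\xi$ can be added to the constraints. So a relation $\lesssim$ between linear combinations of firm functions may be assumed to hold on all of $\Omega$.

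To prove (b) it suffices to show that every real Lipschitz semialgebraic function on $D$ is a linear combination of firm functions. For a firm function $t$ put
$$R(t)=\operatorname{span}\{x \text{ firm}: x\gtrsim t\},\qquad B(t)=\{u/t:\ u\in R(t),\ |u|\lesssim t\}.$$
The members of $B(t)$ are functions on $\{t>0\}$.

**LEMMA 4.** *If $t$ is firm, $\sigma\in R(t)$ and $0\le\sigma\lesssim t$, then $\sigma$ is firm. Its order depends only on the number and orders of the forms involved.*

*Proof.* Write $\sigma$ in terms of firm forms $x_i\gtrsim t$, with $t$ among them. Fix $j\ge3$ at least the order of $t$, and take $L$ and $N$ large. Lemma 2 with $s=t$ shows that each $t^N(L+\sigma)^i(L-\sigma)^{j-i}$ lies in $\mathcal C$ after a multiple of $Q$ is added. A positive combination of these functions is $t^N$, so $Q$ absorbs each of them. Hence $Q$ absorbs $t^N\sigma^j$.

Lemma 2 with $s=\sigma$, $m=1$, $x_1=t$ gives $\sigma^jt^N-c\sigma^{j+N}+Ct^j\in\mathcal C$. So $Q$ absorbs $\sigma^{j+N}$. ∎

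A model is enlarged as follows. Add a variable, with linear constraints that can be satisfied over every point of $\Omega$. Let $s\ge0$ be an affine function involving the new variable. Suppose a function $\Psi$ satisfies

$$
\Psi-cs^N+F\in\mathcal C\quad\text{for some } c>0,\ N\ge2 \text{ and some } F \text{ absorbed by } Q. \tag{6}
$$

For small $\eta>0$ we have $Q+\eta\Psi-(Q/2+\eta cs^N)\in\mathcal C$. So $Q+\eta\Psi$ defines a model in which $s$ and the old firm forms are firm. Several variables may be added at once. The effect on the solution is controlled in two cases.

(E1) If $\Psi\ge0$ and $\Psi$ vanishes somewhere over each point of $\Omega$, then the old variables keep their optimal values and the new one makes $\Psi=0$. Adding a small multiple of a squared residual in this way is the device of [3].

(E2) Let $x_1,\dots,x_m$ be firm of order $k$, let $\mu=\min x_i$, and suppose $0\le\Psi\lesssim\mu^k$. Given $\varepsilon>0$, for small $\eta$ the new optimal values $x_i'$ satisfy $|x_i'-x_i|\le\varepsilon\mu$, where $x_i$ and $\mu$ have their old optimal values.

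To verify (E2), let $w$ and $w'$ be the old and new optimal values of the old variables. Optimality of $w'$ gives $Q(w')-Q(w)\lesssim\eta\mu^k$. Comparing $w$ with the midpoint, and using that $CQ-x_i^k$ is convex, gives $Q(w')-Q(w)\gtrsim|x_i'-x_i|^k$.

**LEMMA 5.** *Let $t$ be firm.*

*(i) $B(t)$ is a ring, is closed under absolute value, and contains the reciprocal of each of its members that is $\gtrsim1$. In particular $B(t)=B(t')$ for firm $t'\approx t$.*

*(ii) For $a_0,\dots,a_n\in B(t)$ there are $\varepsilon>0$ and $X\in B(t)$ such that $X=\sum a_iX^i$ wherever all $|a_i|\le\varepsilon$.*

*Proof.* Let $x_1=t,x_2,\dots,x_m$ be firm forms, all $\approx t$, and let $W$ be a monomial in them. Let $k$ be at least $(m+1)(m+3)$ and at least their orders, and put $N=k+\deg W$. Add a variable $p$ with $|p|\le t$, and define the polynomial $\beta$ by
$$\beta p^2=(2t+p)^k+(2t-p)^k-2(2t)^k .$$
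Then $\beta>0$ when $t>0$. The second case of Lemma 2, with $s=2t\pm p$, and Lemma 3 give
$$W\beta p^2-c(2t+p)^N+C\sum x_i^N\in\mathcal C .$$

Now apply Lemma 3 to $x_1,\dots,x_m,2t+p$. It shows that every homogeneous polynomial $\Psi(x,p)$ of degree $N$, with coefficients close enough to those of $W\beta p^2$, satisfies (6) with $s=2t+p$. The optimal $p$ then belongs to $R(t)$. The closeness required depends only on $k,m,W$ and the constants in $x_i\approx t$. Indeed, the argument can be carried out once, with $x$ and $p$ as independent variables and $t\le1$, and then rescaled.

If $u\in R(t)$ and $|u|\le t$, then $2t+u$ is firm by Lemma 4 and may serve as one of the $x_i$. For small $\varepsilon$ we apply (E1) to the following choices of $\Psi$.

* $\Psi=\beta(p^2-\varepsilon^2u^2)$, with $W=1$ and the extra constraints $p\ge\pm\varepsilon u$, gives $|u|\in R(t)$.
* $\Psi=\beta(x_2p-\varepsilon x_3x_4)^2$, with $W=x_2^2$, gives $x_3x_4/x_2\in R(t)$. This yields products and reciprocals, and completes (i).
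* $\Psi=\beta\big(t^np-\varepsilon\sum_{i=0}^n u_ip^it^{n-i}\big)^2$, with $W=t^{2n}$ and $|u_i|\le t$, gives $X=p/t\in B(t)$ solving $X=\varepsilon\sum(u_i/t)X^i$. This equation always has a root in $[-1,1]$, by contraction.

For (ii), use the last choice with $u_i/t=(|a_i+\varepsilon|-|a_i-\varepsilon|)/2\varepsilon$. By Lemma 4 and the first construction, the orders of the forms $2t+u_i$ do not depend on $\varepsilon$. So $k$ can be fixed first and $\varepsilon$ afterwards. ∎

**LEMMA 6.** *If $x_1,x_2$ are firm, there is a firm $t\approx\min(x_1,x_2)$.*

*Proof.* Let $\mu=\min(x_1,x_2)$ and add a variable $t$ with $0\le t\le\mu$. Put $h=2(b-x_1)_++2(b-x_2)_+$ and, for large $L$ and $N$,
$$\Psi=t^{N+2}+\int_0^L(b-t-h)_+\,b^N\,db .$$
We have $(b-t-h)_+=\max(b-t,h)-h$. Also $\int_0^L hb^Ndb$ is an affine function plus a multiple of $x_1^{N+2}+x_2^{N+2}$. So (6) holds with $s=t$.

The integrand vanishes for $b\ge2\mu$, so (E2) applies and the new value $\mu'$ is $\approx\mu$. The right derivative of $\Psi$ in $t$ is at most $(N+2)t^{N+1}-\int_t^{\mu'}b^Ndb$. This is negative when $t$ is less than a fixed fraction of $\mu'$. Hence the optimal $t$ is $\approx\mu$. ∎

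The next construction is an allocation between two facilities, as in the example of [15]. It does move the old variables, and we measure the displacement against an undisturbed copy of the model.

**LEMMA 7.** *Let $t$ be firm, let $u_l\in R(t)$ with $u_l\gtrsim t$, and let $g=c\prod u_l^{a_l}$ with $c>0$ and rational $a_l$. There are $e_l\in B(t)$ with $\frac12\le e_l\le2$ such that*
$$\min\Big(1,\ g\prod e_l^{-a_l}\Big)\in B(t).$$
*If the $a_l$ are integers, then $\min(1,g)\in B(t)$.*

*Proof.* Express the $u_l$ through firm forms $x_i\gtrsim t$, with $t$ among them. Take a large common denominator $q$ of the $a_l$, and write $g^q=M_1/M_2$, where $M_1,M_2$ are positive multiples of monomials in the $u_l$. Add a variable $y\in[0,t]$ with
$$\Psi=M_2\,y^{q+1}+M_1(2t-y)^{q+1}.$$
Lemma 2, applied to each term, gives (6) with $s=2t-y$, and (E2) applies.

Denote the new optimal values by primes. Then $t'\approx t$, the functions $u_l'$ and $y'$ belong to $R(t)$, and $|u_l'-u_l|\le\varepsilon t$ with $\varepsilon$ as small as we please. Minimization in $y$ alone gives
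$$\min\Big(1,\ c\prod (u_l')^{a_l}\Big)=\frac{y'}{2t'-y'}\in B(t).$$

At the same time add one such variable for each monomial $\delta t/u_l$, where $\delta$ is chosen so that $\delta t\le u_l$ on $\Omega$. This gives $t'/u_l'\in B(t)$. Therefore
$$e_l=\frac{u_l}{u_l'}=1+\frac{u_l-u_l'}{t'}\cdot\frac{t'}{u_l'}\in B(t),$$
which proves the first assertion.

For integer exponents apply it to $\delta g$, now with $\delta=2^{-\sum|a_l|}$. The function $e=\delta^{-1}\prod e_l^{a_l}$ lies in $B(t)$ and is at least 1. So $\min(1,g)=\min\big(1,e\min(1,g/e)\big)\in B(t)$. ∎

In particular, if $t'\lesssim t$ are firm, every member of $B(t)$ restricts to a member of $B(t')$. Indeed, it differs by a constant from a bounded ratio $(u+Ct)/t$, and Lemma 7 applies to that ratio with $t'$ in place of $t$.

**LEMMA 8.** *If $u\in R(t)$, then $|u|\in R(t)$.*

*Proof.* Let $u=\sum_{i=1}^mc_ix_i$ with the $x_i$ firm, and let $\tau\approx\min x_i$ be firm. It suffices to prove $|u|\in R(\tau)$, and we use induction on $m$. Put $u_I=\sum_{i\in I}c_ix_i$. Pairing $I$ with $I\cup\{i\}$ shows that $\sum_I(-1)^{|I|}|u_I|$ is $O(x_i)$ for every $i$, hence $O(\tau)$. By induction, the terms with $I$ a proper subset lie in $R(\tau)$.

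So there is $v\in R(\tau)$ with $\tau\le v-|u|\le C\tau$. The functions $v\pm u$ belong to $R(\tau)$ and are at least $\tau$. By Lemmas 7 and 5,
$$\frac{v-|u|}{C\tau}=\min\Big(1,\frac{v+u}{C\tau},\frac{v-u}{C\tau}\Big)\in B(\tau).\qquad∎$$

No further programs need be constructed. For a set $X$ put $d_X=\min(1,\operatorname{dist}(\cdot,X))$. Call a firm function $t$ a *scale* if $t\gtrsim d_X$ for some nowhere dense semialgebraic $X\subset\mathbb R^d$. Let $\mathcal A$ be the union of the $R(t)$ over all scales $t$. By Lemmas 6 and 8, $\mathcal A$ is a vector space closed under maximum and minimum. We shall show that it contains every Lipschitz semialgebraic function, first locally in the following sense.

Let $\alpha$ be an ultrafilter of semialgebraic subsets of $D$ with no nowhere dense member. Identify semialgebraic functions that agree on a member of $\alpha$. The resulting *germs* form a real closed field $K$, algebraic over $\mathbb R(\xi)$ [2, Ch. 7].

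In a real closed field containing $\mathbb R$, the elements bounded by real numbers form a henselian valuation ring $\mathcal O$ with residue field $\mathbb R$. Two positive elements have the same value exactly when $a\approx b$. We write $a\ll b$ if $a/b$ is infinitesimal. The value group of $K$ has rational rank at most $d$, so it is countable.

Recall that a local ring is henselian if simple roots of monic polynomials lift from its residue field. We use these standard facts [2, Ch. 8], [7], [14].

* A local homomorphism into a henselian local ring extends uniquely to the henselization.
* The henselization of a valuation ring is a valuation ring with the same value group and residue field.
* An algebraic extension of a henselian valued field is henselian. In residue characteristic zero it is trivial if the value group and residue field do not grow.
* The ring of Nash (analytic semialgebraic) germs at $0\in\mathbb R^n$ is the henselization of the local ring of polynomials at 0.

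Call a ring $B$ with $\mathbb R\subset B\subset\mathcal O$ *closed* if it contains the reciprocals of its non-infinitesimal elements and is henselian. By the first and last facts, a closed ring contains $h(g_1,\dots,g_n)$ whenever $h$ is Nash near 0 and the $g_i\in B$ are infinitesimal.

The next lemma is the valuation-theoretic fact behind the preparation theorems of [13] and [6]. A *radical over* $F$ is an element with a positive integer power in $F$.

**LEMMA 9.** *Let $\mathbb R\subset F\subset L$ be fields, with $L$ real closed and algebraic over $F$. A closed subring $B$ of $\mathcal O_L$ that contains every bounded radical over $F$ equals $\mathcal O_L$.*

*Proof.* The henselization of $F\cap\mathcal O_L$ maps into $B$. The map is injective, because each nonzero element is a unit times an element of $F$. Let $H\subset L$ be its fraction field, so that $H\cap\mathcal O_L\subset B$. The $H$-span of the radicals is a henselian field with the same residue field and value group as $L$, and hence is $L$.

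Write $a\in\mathcal O_L$ as $\sum h_i\rho_i$, with $h_i\in H$, the $\rho_i$ radicals, and as few terms as possible. If two terms had the same value, their ratio would be a unit with a power in $H$. By Hensel's lemma it would lie in $H$, and the terms could be merged. So the values are distinct, and each term is bounded. Each term is a unit of $H\cap\mathcal O_L$ times a bounded radical, so it lies in $B$. ∎

We also need a form of Mostowski's regular projection theorem [12]. We use freely that a Lipschitz semialgebraic function on a semialgebraic set extends to one on the whole space, by McShane's formula [11].

**LEMMA 10.** *Let $P$ be a nonconstant real polynomial. Every $e$ outside a proper algebraic subset of $\mathbb R^d$, depending on $P$ and $\alpha$, has the following property. In linear coordinates $\xi=(\xi',y)$ with last basis vector $e$, there are Lipschitz semialgebraic $\theta_j:\mathbb R^{d-1}\to\mathbb C$ such that, for $\xi$ in a member of $\alpha$,*
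$$P(\xi',Y)=c\prod_j(Y-\theta_j(\xi'))\ \text{ for all } Y,\qquad \min_j|y-\theta_j(\xi')|\lesssim\operatorname{dist}(\xi,\{P=0\}).$$

*Proof.* We may take $P$ squarefree. Write $P(\xi+\lambda e)=\sum_jP_j(\xi,e)\lambda^j$. Regard the discriminant in $\lambda$, and each nonzero $P_j$, as a polynomial in $e$ over $K$. Divide each by its coefficient of largest modulus and take residues. This gives finitely many nonzero real polynomials; choose $e$ outside their zeros.

There are then $A\in\alpha$ and a complex ball $E$ about $e$ such that, for $\xi\in A$, each of the original polynomials has modulus on $E$ uniformly comparable to that of its largest coefficient, which is nonzero. So the roots $\lambda$ are simple, nonzero and holomorphic on $E$.

At a root, the two largest terms $|P_j\lambda^j|$ are comparable. Hence the connected set $\log|\lambda(E)|$ lies in boundedly many intervals of bounded length. Cauchy's estimate now gives $|\nabla_e\lambda|\lesssim|\lambda|$ at $e$. Since $\nabla_e\lambda=-\lambda\nabla P/\partial_eP$, we obtain $|\nabla P|\lesssim|\partial_eP|$ at every root. So the root functions $\theta_j$ have bounded gradients over the projection of $A$.

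By Kurdyka's theorem [10], that projection is, up to a nowhere dense set, a finite union of open semialgebraic sets on which the $\theta_j$ are smooth and the path metric is comparable to the Euclidean one. One of these sets carries $\alpha$, and the $\theta_j$ are Lipschitz on it.

Finally, let $\ell$ be the least modulus of a root $\lambda$. Then $|P_j(\xi,e)|\lesssim|P(\xi)|\ell^{-j}$, so all coefficients of $P_j(\xi,\cdot)$ obey the same bound. Thus $P(\xi+v)=\sum_jP_j(\xi,v)$ is nonzero when $\|v\|$ is less than a fixed fraction of $\ell$. ∎

*Proof of (b).* We prove by induction on $d$, for all $D$, that every real Lipschitz semialgebraic $f$ lies in $\mathcal A$. The case $d=0$ is trivial. Extend $f$ to $\mathbb R^d$. Models and scales pull back under linear projections. So by induction, in any linear coordinates $(\xi',y)$, every Lipschitz semialgebraic function of $\xi'$ is a combination of scales depending only on $\xi'$.

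Fix $\alpha$. For the germ $\gamma$ of a scale, let $B_\gamma$ be the set of germs of members of $B(t)$, where $t$ ranges over the scales whose germs are $\gtrsim\gamma$. By Lemma 6 and the remark after Lemma 7 this is a directed union, and hence a ring.

The ring $B_\gamma$ is closed. A positive non-infinitesimal germ $a$ is also the germ of $\max(a,c)$ for a small constant $c>0$, so it is invertible. Lifting a simple root amounts to solving $X=a_0+\sum_{i\ge2}a_iX^i$ with $a_0$ infinitesimal. The substitution $X=a_0(1+Y)$ reduces this to $Y=\sum_{i\ge2}a_ia_0^{i-1}(1+Y)^i$. All coefficients on the right are infinitesimal, so Lemma 5(ii) applies.

Let $M_\gamma$ be the group of products of rational powers of germs of functions $u\in R(t)$, where $t$ is as above and $u\gtrsim t$ on all of $D$. It contains every positive unit $a=(at)/t$ of $B_\gamma$. Moreover,

$$
M_\gamma\cap\mathcal O\subset B_\gamma. \tag{7}
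$$

To see this, multiply by a small constant and apply Lemma 7. The factors $e_l^{a_l}$ lie in $B_\gamma$ because it is closed.

*Step 1. Every bounded germ lies in some $B_\gamma$, and every positive germ in some $M_\gamma$.*

Factor a polynomial $P$ by Lemma 10. For one root $\theta$ put $r=y-\operatorname{Re}\theta$ and $s=\operatorname{Im}\theta$. Both lie in $R(t_0)$ for some scale $t_0$. By Lemmas 8 and 4, $t=\min(t_0,|r|)$ is firm. It is a scale, because $|r|$ is $\gtrsim$ the distance to the graph of $\operatorname{Re}\theta$.

The functions $|r|$ and $u=|r|+|s|$ lie in $R(t)$ and are at least $t$. So $\rho=|r|/u\in B(t)$, and
$$|y-\theta|^2=u^2\big(\rho^2+(1-\rho)^2\big)\in M_t .$$
Thus $|P|$ lies in some $M_\gamma$, and so does every positive radical over $\mathbb R(\xi)$. By (7) and Lemma 9, $\bigcup B_\gamma=\mathcal O$. Every positive germ is a positive radical times a unit, which gives the second assertion.

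*Step 2. The germ of $f$ is the germ of a member of $\mathcal A$.*

Scales have only countably many values. For each value choose a scale $t\gtrsim d_X$ and a nonconstant polynomial that vanishes on $X$ and has a real zero. Choose one direction $e$ that is good in Lemma 10 for all these polynomials. In the resulting coordinates, for every scale $\gamma$ there is a function $r=y-\theta(\xi')$, with $\theta$ real, Lipschitz and semialgebraic, such that $|r|\lesssim\gamma$ as germs.

Write $\theta$ as a combination of scales $x_i(\xi')$, and delete the terms with $x_i\ll|r|$. This does not change the value of $r$. Let $t_0$ be a scale comparable to the minimum of 1 and the remaining $x_i$, and put $\tau=\min(t_0,|r|)$. Then $\tau$ is a scale, $r\in R(\tau)$, $|r|\in M_\tau$, and $\tau\approx|r|\lesssim\gamma$ as germs.

Since $f$ is Lipschitz,

$$
f(\xi)=f(\xi',\theta(\xi'))+r\Phi,\qquad \Phi\in\mathcal O . \tag{8}
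$$

The first term is in $\mathcal A$ by induction. By (7), $r/\tau\in B_\tau$. If also $\Phi\in B_\tau$, then $r\Phi\in\tau B_\tau$ is the germ of a member of $\mathcal A$: use a single scale $t\lesssim\tau$ with germ $\approx\tau$, and note that $\tau/t$ is the germ of a member of $B(t)$ by Lemma 7. So it remains to choose $\gamma$ so that $\Phi\in B_\tau$.

If some scale $\gamma$ is $\lesssim$ every other as a germ, choose it. Then $B_\tau=\mathcal O$ by Step 1.

Otherwise, for every scale there is another that is $\ll$ it. Here $\Phi$ depends on $\gamma$, so we need one formula for all small difference quotients. Call an element of $K$ *low* if it is less than every scale, and *high* otherwise. Adjoin an element $v$ lying above the low elements and below the high ones, and let $L$ be the real closure of $K(v)$. Both classes are invariant under multiplication by positive reals, so no element of $K$ has the same value as $v$.

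Consider all elements of $L$ of the form

$$
h(c_1v^{a_1},\dots,c_nv^{a_n}), \tag{9}
$$

where $h$ is Nash near 0, $c_i\in K\setminus\{0\}$, $a_i\in\mathbb Q$, and the arguments are infinitesimal. By the implicit function theorem they form a closed ring, and it contains the bounded elements of $K$.

The terms of a polynomial in $v$ over $K$ have distinct values. So a nonzero polynomial is its dominant term times a unit of the form (9). Hence every nonzero radical over $K(v)$ is a monomial $cv^a$ times such a unit, and it has the form (9) if it is bounded. By Lemma 9, every bounded element of $L$ has the form (9).

In particular this holds for the two quotients $\big(f(\xi)-f(\xi\pm ve)\big)/v$. The resulting identities are semialgebraic over $K$. They therefore remain true when $v$ is replaced by any element of some interval $(\eta,\rho)$ of $K$, with $\eta$ low and $\rho$ high.

If $a_i>0$, then $|c_i|^{-1/a_i}$ is high, and if $a_i<0$ it is low. Choose a scale $\gamma$ such that $\gamma\ll\rho$, such that $\gamma\ll|c_i|^{-1/a_i}$ whenever $a_i>0$, and such that all $|c_i|\in M_\gamma$. Construct $r$ and $\tau$ for this $\gamma$.

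Since $|r|$ is high, the identities hold at $v=|r|$, and all the arguments $c_i|r|^{a_i}$ are infinitesimal. By (7) these arguments lie in $B_\tau$. As $B_\tau$ is closed, $\Phi\in B_\tau$.

*Step 3. For each $A\in\alpha$ there is $\delta\in\mathcal A$ that vanishes on a member of $\alpha$ and satisfies $\delta\gtrsim\operatorname{dist}(\cdot,A)$ on $D$.*

Apply Lemma 10 to a polynomial vanishing on the boundary of $A$. Take $A_1\in\alpha$ inside $A$ on which the factorization holds and each $y-\operatorname{Re}\theta_j$ has a constant sign $\epsilon_j=\pm1$. Let $A'$ be the projection of $A_1$, and put
$$\delta=\operatorname{dist}(\xi',A')+\sum_j\big(\epsilon_j(\operatorname{Re}\theta_j(\xi')-y)\big)_+\in\mathcal A .$$
This function vanishes on $A_1$. Over each point of $A'$, the sign conditions define an interval that meets $A$ and misses its boundary, and so lies in $A$. Since the $\theta_j$ are Lipschitz, any $\xi$ can be moved into the closure of the union of these intervals by a displacement $\lesssim\delta(\xi)$, first in $\xi'$ and then in $y$.

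*Step 4. Patching.*

For each $\alpha$, Step 2 gives $g_\alpha\in\mathcal A$ equal to $f$ on some $A\in\alpha$. Both functions are Lipschitz. So Step 3 gives $\delta_\alpha\in\mathcal A$ with $|f-g_\alpha|\le\delta_\alpha$ on $D$ and $\delta_\alpha=0$ on some $A_\alpha\in\alpha$.

Finitely many of the $A_\alpha$ cover $D$ up to a nowhere dense set. Otherwise their complements, together with the complements of the nowhere dense semialgebraic sets, would extend to an ultrafilter of the kind considered that contains no $A_\alpha$. For this finite family, continuity gives
$$f=\min_\alpha\,(g_\alpha+\delta_\alpha)\in\mathcal A .$$
Joining the models for the components of a vector-valued $f$ completes the proof. ∎

The semialgebraic part of (a) does not survive one more stage. Consider a four-stage program in which $\xi$ is uniform on $[3,4]$ and the second-stage decision is $y\in[1,2]$. At the third stage the amount $u=y+\eta_1+\eta_2$ is received, where $\eta_1,\eta_2$ are independent and uniform on $[0,1]$. It is divided as $u=y_1+y_2$ with $y_1,y_2\ge0$. By Lemma 1, a fourth stage with independent uniform right-hand sides can be chosen so that its expected cost is
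$$\tfrac12(y-\xi)^2+\tfrac13(y_1^3+y_2^3)+y_2 .$$

The optimal division satisfies $y_1^2=y_2^2+1$. So $y_1=(u+1/u)/2$, and the marginal cost of $u$ is $(u^2+2+u^{-2})/4$. Taking its expectation, we find that the unique optimal second-stage rule is determined by

$$
\xi=y+\frac14\left[(y+1)^2+\frac{13}{6}+\log\frac{(y+1)^2}{y(y+2)}\right]. \tag{10}
$$

The right side is less than 3 at $y=1$ and greater than 4 at $y=2$, so the solution is interior. It is not algebraic on any interval, and hence neither is the rule.

Thus, for independent uniform right-hand sides and up to a linear image, the optimal second-stage rules are the continuous piecewise linear maps with two stages and the Lipschitz semialgebraic maps with three. With four stages transcendental functions appear, and the corresponding class is not determined here.
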